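# Efficient Inference in Expandable Factor Models with More Factors than Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse factor models should gain factors as variables are added, yet distribution theory for their loadings has been confined to few factors. We give a polynomial-time estimator of the loadings whose entries are all root-$n$ consistent and asymptotically normal. With $n$ samples and $p$ variables, the result needs $\log p=o(n)$ and allows any unknown number $k=o(p)$ of factors, so $k$ can be nearly exponential in $n$. A bounded number of factors may be pervasive, and the rest must overlap weakly. Neither pure variables nor a lower bound on the smallest nonzero loading is required. The loadings of the nonpervasive factors are estimated efficiently, with the variance available if the factors were observed up to scale. That variance is unattainable when $k$ is proportional to $p$. Thresholding the estimator recovers the zero pattern at the sharp signal level.

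## 1 Introduction

A factor model attributes the dependence among $p$ variables to $k$ latent causes through $\Omega=\Lambda\Lambda^\top+\Sigma$, where $\Sigma$ is diagonal. Its interpretation rests on the individual entries of $\Lambda$. Srivastava, Engelhardt & Dunson (2017) argued that $k$ should grow with $p$, and introduced expandable factor analysis for this purpose. Their Theorem 2 states that, if $n\le p$ and $\log p/n\to0$, their estimator finds the zeros of $\Lambda$ and is asymptotically normal for the nonzero loadings and the residual variances. They fit $O(\log p)$ columns, but the theorem assumes that every true factor is pervasive and that the set of nonzero loadings is fixed. It therefore does not cover a model that expands.

Later work has extended either the inference or the number of factors. Building on Bai (2003), Uematsu & Yamagata (2023) and Fan, Yan & Zheng (2024) obtain normal approximations for weak factors in low-rank models, under a principal component normalization or up to rotation. Poignard & Terada (2025) recover general zero patterns for fixed $k$ when $p$ is small relative to $n$. The closest inferential result is that of Cui et al. (2026), who prove an oracle property for sparse rotations. They take $k$ to be known and fixed, and they require pure variables, which load on a single factor. Bing et al. (2020) allow $k>n$ and obtain rates and support guarantees, and Kim & Zhou (2023) learn the zero pattern in high dimensions. Both rely on pure variables, and neither gives a limit law for the loadings. The last three papers permit correlated factors. We keep the uncorrelated factors of Srivastava et al.

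We prove asymptotic normality for any $k=o(p)$ under the original condition $\log p=o(n)$. The model contains the pervasive factors of Srivastava et al., together with sparse factors of unequal sizes that need not have pure variables. The normal limit holds for every loading, including zero loadings and loadings too small to be selected. To our knowledge, it is the first such result that allows $k>n$ with an unknown zero pattern. Selection consistency and normality of the residual variances follow under a minimum signal condition. Lower bounds show that the variance for sparse factors, the range of $k$, and the constant in the signal condition cannot be improved. These results concern a new estimator, and we make no claim about the posterior mode of Srivastava et al.

Several ingredients are borrowed.

- We remove pervasive factors first, as in Fan, Liao & Mincheva (2013), using alternating robust principal components (Netrapalli et al., 2014) with the trimming rule of Yi et al. (2016).
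- We locate sparse factors from pairs of variables, as in dictionary learning (Agarwal et al., 2013; Arora et al., 2014).
- We estimate loadings by the classical triad formula (see Anderson & Rubin, 1956). Chen et al. (2021) protect triads against misspecification with a median. We use a trimmed mean (see Lugosi & Mendelson, 2021), which preserves efficiency.
- The last correction is a form of debiasing with a split sample (Zhang & Zhang, 2014; Javanmard & Montanari, 2018).

The main new point is that trimming removes the effect of undetectable loadings at the scale $n^{-1/2}$, however slowly the overlap between factors vanishes.

## 2 Global and local factors

### 2.1 Factor analysis model

We observe $n$ independent copies of
$$y=\Gamma\phi+x,\qquad x=Bz+e .$$
The factors $(\phi,z)$ have identity covariance, and $\operatorname{var}(e)=\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. The loadings matrix is $\Lambda=(\Gamma,B)$. Its first $r$ columns $\gamma_j$ are called *global*, and its remaining $k-r$ columns $\beta_j$ are called *local*. Either group may be empty, and $k\ge1$.

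Write $\Theta=BB^\top+\Sigma$ and $\mathcal M^*=\{(d,j):\lambda_{dj}\ne0\}$. The numbers $r$ and $k$ and the set $\mathcal M^*$ are unknown. Global columns are pervasive and are identified as principal axes. Local columns are identified by their zeros.

### 2.2 Overlap between local factors

For $j=0$ or a local index $j$, define
$$\mathcal N_j(d)=\{d\}\cup\{f:\beta_{dl}\beta_{fl}\ne0\text{ for some local }l\ne j\}.$$
Thus $\Theta_{df}=0$ for $f\notin\mathcal N_0(d)$, and $\Theta_{df}=\beta_{dj}\beta_{fj}$ for local $j$ and $f\notin\mathcal N_j(d)$. Put $m_j=\|\beta_j\|_2^2$ and $w_j=\beta_j/m_j$. The *overlap* is
$$\omega=\max\Big\{\max_d\frac{|\mathcal N_0(d)|}{p},\ \max_{d,\,j>r}\sum_{f\in\mathcal N_j(d)}|w_{fj}|\Big\}.$$
We assume that $\omega\to0$, at any rate.

For an example, take any simple $m$-regular graph with the local factors as vertices and the variables as edges. Let each variable load on its two endpoints, with arbitrary signs and with magnitudes in $[1/2,1]$. There are $2p/m$ local factors, no variable is pure, and $\omega\le8/m$. Any $m\to\infty$ is allowed.

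## 3 Estimation algorithm

The inputs are the constant $L$ of the appendix and a trimming fraction $\alpha\to0$ with $\omega=o(\alpha)$. Set
$$\epsilon=(\log p/n)^{1/2},\qquad \eta=(\alpha+\epsilon^{1/2})^{1/6}.$$
The first $n_0=\lceil n\epsilon\rceil$ observations form the pilot sample, and the rest form the main sample. The operator $\operatorname{off}$ sets a diagonal to zero, and $\operatorname{soft}_t(u)=\operatorname{sgn}(u)(|u|-t)_+$ acts entrywise. Undefined expressions are set to zero. Every step takes polynomial time. The tuning is chosen for the proofs, and we do not study numerical performance.

### 3.1 Estimating the global loadings

Let $S$ be the average of $y_iy_i^\top$ over a sample, and let $\hat r$ count its eigenvalues above $p/(2L)$. For symmetric $M$, let $G(M)$ contain its leading $\hat r$ unit eigenvectors, each multiplied by the square root of its eigenvalue.

Let $\nu_d$ be the $(\lfloor\alpha p\rfloor+1)$th largest absolute entry in row $d$ of $M$. The matrix $\operatorname{trim}(M)$ replaces $M_{df}$ by zero whenever $|M_{df}|>\max(\nu_d,\nu_f)$. Starting from $G_0=G(S)$, perform $\lceil\log_2n\rceil$ updates
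$$G_{t+1}=G\{G_tG_t^\top+\operatorname{trim}(S-G_tG_t^\top)\}.$$
On the main sample, call the result $\tilde\Gamma$ and put $R=S-\tilde\Gamma\tilde\Gamma^\top$. Let $R^0$ be the corresponding residual matrix from the pilot sample, with its diagonal set to zero.

### 3.2 Consistent estimate of the local loadings

Call a nonzero vector $u$ *certified* if
$$\|u\|_\infty\le L,\qquad \|u\|_1\le2L\|u\|_2^2,\qquad \max_d\sum_f|u_f|\,|R^0_{df}-u_du_f|\le\eta^3\|u\|_2^2 .$$
Start with a matrix $A$ that has no columns, and repeat the following at most $p$ times.

1. Compute $K=\operatorname{soft}_\eta\{\operatorname{off}(R^0-AA^\top)\}$.
2. For each pair of variables $(a,a')$, put $v_f=K_{fa}|K_{fa'}|$ and form the candidate
$$u=\operatorname{soft}_{\eta^4}\{R^0v/(v^\top R^0v)^{1/2}\}.$$
3. Look for a certified candidate such that both $u$ and $-u$ are farther than $\eta$, in maximum norm, from every column of $A$. If there is one, append $\operatorname{soft}_{\eta^2}(u)$ to $A$. Otherwise stop.

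Let $\hat k$ be $\hat r$ plus the number of columns of $A$.

**Lemma 1.** *Under Assumptions B.1–B.6 in the appendix, with probability tending to one, $A$ has $k-r$ columns. After a signed permutation of these columns, each $A_{dj}$ lies between $0$ and $\beta_{dj}$, and $\|A-B\|_{\max}\le2\eta^2$.*

All proofs are given in the Supplementary Material.

### 3.3 Root-$n$ consistent estimate of the local loadings

For a list of $M$ numbers, let $\operatorname{tm}$ be their mean after the $\lfloor\alpha M\rfloor$ largest and the $\lfloor\alpha M\rfloor$ smallest are removed. Put $I_j=\{f:|A_{fj}|\ge1/(4L)\}$, and define
$$\bar\beta_{dj}=\operatorname{tm}\Big\{\operatorname{sgn}(A_{f_1j})R_{df_1}\Big|\frac{R_{f_2f_3}}{R_{f_1f_2}R_{f_1f_3}}\Big|^{1/2}:(f_1,f_2,f_3)\in I_j^3\Big\},\tag{1}$$
$$F_{lj}=\operatorname{tm}\Big\{\frac{R_{f_1f_2}}{A_{f_1l}A_{f_2j}}:(f_1,f_2)\in I_l\times I_j\Big\}\qquad(l\ne j).\tag{2}$$
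The quantity $F_{lj}$ estimates the chance correlation of factors $l$ and $j$ in the main sample. Our estimator is $\tilde\Lambda=(\tilde\Gamma,\tilde B)$, where
$$\tilde\beta_{dj}=\bar\beta_{dj}-\sum_{l\ne j}A_{dl}F_{lj}.\tag{3}$$

### 3.4 Selecting loadings and estimating $\Sigma$

For a local column, put $s_{dj}^2=\sigma_d^2$ and $\tilde s_{dj}^2=R_{dd}-\sum_lA_{dl}^2$. For a global column, put $s_{dj}^2=\Theta_{dd}$ and $\tilde s_{dj}^2=R_{dd}$. Fix $\kappa\in(0,1)$, and set
$$\hat{\mathcal M}=\big\{(d,j):|\tilde\lambda_{dj}|>(1+\kappa/2)\,\tilde s_{dj}\{2\log(p\hat k)/n\}^{1/2}\big\}.$$
Let $\hat\Lambda=(\hat\Gamma,\hat B)$ equal $\tilde\Lambda$ on $\hat{\mathcal M}$ and zero elsewhere. Finally, set
$$\hat\sigma_d^2=R_{dd}-\sum_j\hat\beta_{dj}^2-\sum_j\sum_{l\ne j}\hat\beta_{dl}\hat\beta_{dj}F_{lj}.$$

## 4 Theoretical properties

For linear forms $u,v$ in $(\phi,z,e)$, let $\langle u,v\rangle$ be the average of $uv-E(uv)$ over the main sample. Put $b_j=\|\gamma_j\|_2^2$, $\theta_{jj}=1/2$, and $\theta_{lj}=b_j/(b_j-b_l)$ for $l\ne j$. Define
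$$\xi_{dj}=\begin{cases}\big\langle x_d+\sum_{l\le r}\theta_{lj}\gamma_{dl}\phi_l,\ \phi_j\big\rangle,&j\le r,\\[3pt] \big\langle e_d+\tfrac12\beta_{dj}z_j,\ z_j\big\rangle,&j>r.\end{cases}$$
Statements about estimated loadings hold after a signed permutation of columns. All parameters and indices may vary with $n$.

**Theorem 1.** *Suppose that Assumptions B.1–B.6 hold. Then there are events $\mathcal E_n$ with $\operatorname{pr}(\mathcal E_n)\to1$ such that:*

1. *on $\mathcal E_n$, we have $\hat r=r$, $\hat k=k$, $\|\tilde\Lambda-\Lambda\|_{\max}=O(\epsilon)$ and $\max_{d,j}|\tilde\lambda_{dj}-\lambda_{dj}-\xi_{dj}|=o(\epsilon)$;*
2. *$\max_{d,j}E\{n(\tilde\lambda_{dj}-\lambda_{dj}-\xi_{dj})^21_{\mathcal E_n}\}\to0$; and*
3. *for any set $J$ of entries with fixed cardinality,*
$$n^{1/2}V_J^{-1/2}(\tilde\lambda_J-\lambda_J)\to N(0,I)$$
*in distribution. Here $V_J$ is the covariance matrix of one summand of $\xi_J$, and its eigenvalues are bounded away from zero and infinity.*

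For normal factors, the variance of a local loading is $\sigma_d^2+\beta_{dj}^2/2$. It is consistently estimated by $\tilde s_{dj}^2+\tilde\beta_{dj}^2/2$. Since the theorem allows arbitrary parameter sequences, the resulting confidence intervals are valid uniformly, even when many loadings are of order $n^{-1/2}$.

For $1\le N\le pk$, let
$$\tau(N)=\{2\log(pk)/n\}^{1/2}+(2\log N/n)^{1/2}.$$

**Theorem 2.** *Suppose that Assumptions B.1–B.6 hold and that*
$$|\lambda_{dj}|\ge(1+\kappa)\,s_{dj}\,\tau(|\mathcal M^*|)\qquad\text{for all }(d,j)\in\mathcal M^*.\tag{4}$$
*Then:*

1. *$\operatorname{pr}(\hat{\mathcal M}=\mathcal M^*)\to1$, and $\hat\lambda_J$ has the limit in Theorem 1 for $J\subseteq\mathcal M^*$; and*
2. *for every $d$, $\hat\sigma_d^2-\sigma_d^2=\langle e_d,e_d\rangle+o_P(n^{-1/2})$. For normal errors, $n^{1/2}(\hat\sigma_d^2/\sigma_d^2-1)\to N(0,2)$ in distribution.*

The case $k=r$ is the pervasive setting of Srivastava et al., as explained in the appendix.

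We turn to optimality. Consider paths $\Lambda(t)$ that rescale column $j$ and shift its $d$th entry, with $\Lambda(0)=\Lambda$ and $\lambda_{dj}(t)=\lambda_{dj}+t$. Call $v$ a *variance lower bound* for $\lambda_{dj}$ if, along some such path, every estimator $\check\lambda$ satisfies
$$\lim_{h\to\infty}\liminf_{n\to\infty}\ \sup_{|t|\le hn^{-1/2}}\frac nv\,E_t\{\check\lambda-\lambda_{dj}(t)\}^2\ge1 .$$

**Theorem 3.** *Suppose that the factors and errors are normal and that B.1–B.2 hold.*

1. *For every local loading, $\sigma_d^2+\beta_{dj}^2/2$ is a variance lower bound. If B.3–B.6 also hold, the path stays within B.1–B.6 with $L+1$ in place of $L$.*
2. *If $k\ge c_0p$ for a constant $c_0>0$, there is a column in which every zero loading has the variance lower bound $\sigma_d^2(1+c_0/L^3)$.*

Thus $\tilde B$ is efficient, and its limit law cannot be extended beyond $k=o(p)$. The last theorem explains why Theorem 2 needs a signal condition although Theorem 1 does not.

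**Theorem 4.** *Let $\log p=o(n)$. In each case below there are families of normal models with $k$ factors that satisfy B.1–B.5 uniformly and have the stated property.*

1. *Let $N\le pk$, $N=O(p)$ and $k=o(N)$. Each model has $|\mathcal M^*|\le N$ and $|\lambda_{dj}|\ge(1-\kappa)s_{dj}\tau(N)$ on $\mathcal M^*$. For every estimator, the worst-case probability of recovering $\mathcal M^*$ tends to zero. The factors can all be taken local. If $k$ is fixed and $N=p$, they can instead all be taken global.*
2. *Let $n^2\le k=o(p)$. For every estimator of $\sigma_p^2$, the worst-case probability of an error of at least $(\log k/n)^{1/2}/6$ is at least $1/2-o(1)$.*

The form of $\tau$ is that of the Gaussian sequence model (Butucea et al., 2018). The construction for the second part adapts one for sparse regression (Verzelen & Gassiat, 2018).

## Appendix: Assumptions

The constant $L\ge3$ does not depend on $n$.

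- **B.1** The vectors $\phi,z,e$ are independent and centred, and $L^{-1}\le\sigma_d^2\le L$. Every nonzero linear form $u$ in $(\phi,z,e)$ satisfies $E\exp[u^2/\{L\operatorname{var}(u)\}]\le2$.
- **B.2** Every row of $\Lambda$ has $\ell_1$ norm at most $L$.
- **B.3** $\Gamma^\top\Gamma=\operatorname{diag}(b_1,\dots,b_r)$ and $b_j-b_{j+1}\ge p/L$ for $j\le r$, where $b_{r+1}=0$.
- **B.4** Every local column is nonzero and satisfies $\|w_j\|_1\le L$.
- **B.5** $\omega\to0$.
- **B.6** $\log p/n\to0$, $\alpha\to0$ and $\omega/\alpha\to0$.

Normal factors and errors satisfy the tail condition in B.1. Assumptions B.2 and B.3 give $r\le L^3$. Assumption B.4 says that a fixed share of each local column is carried by loadings of constant size. Its other entries may be arbitrarily small. Since $\omega\ge1/p$, B.5 implies $p\to\infty$. We do not claim that B.5 is the weakest condition that identifies $B$.

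The assumptions of Srivastava et al. need one repair before they can be compared with these. Their A.1 and A.6 keep $\operatorname{tr}(\Lambda\Lambda^\top)$ bounded, whereas their A.3 and A.4 force it to diverge. We therefore drop the fixed support assumption A.6. We take their eigenvalue separation $v_0$ to be constant, and we take $\Lambda^\top\Lambda$ to be diagonal, as their principal component starting value presupposes. Their normal model then satisfies B.1–B.5 with $k=r$, $\omega=1/p$ and $s_{dj}=\sigma_d$. The restriction $n\le p$ is not needed.

# Supplementary Material

## S1 Preliminaries

Positive constants $c,C$ depend only on $L$ and may change between lines. We take $n$ large. For vectors, $O(\cdot)$ refers to the maximum norm. The inequalities of Bernstein, Weyl, Davis–Kahan and Slepian are used as in Vershynin (2018).

### S1.1 Two scales of error

By B.1, the product of linear forms $u,v$ has subexponential norm at most $C\operatorname{sd}(u)\operatorname{sd}(v)$. Hence
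$$\|\langle u,v\rangle\|_{L^2}\le Cn^{-1/2}\operatorname{sd}(u)\operatorname{sd}(v).$$
For any fixed list of $O(p^2)$ linear forms, Bernstein's inequality and $\epsilon\to0$ give an event $\mathcal E$ of probability $1-O(1/p)$ on which
$$|\langle u,v\rangle|\le C\epsilon\operatorname{sd}(u)\operatorname{sd}(v)$$
for all pairs in the list. Our list consists of the coordinates of $y,x,e,\phi,z$ and the three families of forms with small variance that appear in (S5), (S10) and (S13). The last two families are fixed once we condition on the pilot sample.

For a family $X=(X_\iota)$ of random variables, define
$$[X]_\infty=\epsilon^{-1}\sup_{\mathcal E}\max_\iota|X_\iota|,\qquad [X]_2=n^{1/2}\max_\iota\|X_\iota1_{\mathcal E}\|_{L^2}.$$
A statement about $[\cdot]$ is asserted for each of these seminorms. Write $X\simeq X'$ if $[X-X']=o(1)$. We use three rules.

- Linear combinations and root mean squares with nonrandom weights of bounded absolute sum increase $[\cdot]$ by at most a constant factor.
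- If $[X]$ and $[X']$ are bounded, products of their entries are $\simeq0$, since one factor is $O(\epsilon)$ on $\mathcal E$.
- For forms in the list, $[\langle u,v\rangle]\le C\max\{\operatorname{sd}(u)\operatorname{sd}(v)\}$.

In particular, $\Xi=S-\Omega$ satisfies $[\Xi]\le C$.

### S1.2 Trimmed means

**Lemma S1.** *Let $\alpha\le1/4$, and let two lists $T,T^\circ$ of length $M$ differ in at most $\alpha M$ places. For every $\mu$,*
$$|\operatorname{tm}(T)-\operatorname{mean}(T^\circ)|\le3\alpha^{1/2}\Big\{M^{-1}\sum_i(T_i^\circ-\mu)^2\Big\}^{1/2}.$$

*Proof.* Put $h=\lfloor\alpha M\rfloor$. The order statistics satisfy $T^\circ_{(i-h)}\le T_{(i)}\le T^\circ_{(i+h)}$ for $h<i\le M-h$. So $\operatorname{tm}(T)$ lies between the means of the $M-2h$ smallest and the $M-2h$ largest entries of $T^\circ$. Apply Cauchy–Schwarz to the $2h$ omitted entries. Each of these two means then differs from the full mean by at most $(2hM)^{1/2}/(M-2h)\le3\alpha^{1/2}$ times the standard deviation of $T^\circ$. That standard deviation is at most the root mean square about $\mu$. ∎

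## S2 Properties of the global estimate

For symmetric $E$, put $\rho_d(E)=(p^{-1}\sum_fE_{df}^2)^{1/2}$ and $\bar\rho(E)=\|E\|_F/p$. Let $\mathcal P(E)$ have columns
$$\frac{E\gamma_j}{b_j}+\sum_{l\le r}(\theta_{lj}-1)\frac{\gamma_l^\top E\gamma_j}{b_lb_j}\gamma_l\qquad(j\le r).$$
By B.2 and B.3,
$$|\mathcal P(E)_{dj}|\le \frac Cp\sum_f|E_{df}|+\frac C{p^2}\sum_{f,f'}|E_{ff'}|.\tag{S1}$$

**Lemma S2.** *If $\hat r=r$ and $\bar\rho=\bar\rho(E)\le c$, then, with suitable column signs,*
$$|\{G(\Gamma\Gamma^\top+E)-\Gamma-\mathcal P(E)\}_{dj}|\le C\bar\rho\{\bar\rho+\rho_d(E)\}.$$

*Proof.* Write the $j$th column as $\gamma_j+h$, with eigenvalue $\hat b=\|\gamma_j+h\|_2^2$. We have $\|E\|_{\rm op}\le p\bar\rho$, and the eigenvalue gaps are at least $p/L$. The Weyl and Davis–Kahan inequalities therefore give $|\hat b-b_j|\le p\bar\rho$ and $\|h\|_2\le Cp^{1/2}\bar\rho$. The eigenvector equation is
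$$\hat bh=(b_j-\hat b)\gamma_j+\sum_l(\gamma_l^\top h)\gamma_l+E\gamma_j+Eh.\tag{S2}$$
Multiplying by $\gamma_l^\top$ gives $(\hat b-b_l)\gamma_l^\top(\gamma_j+h)=\gamma_l^\top E\gamma_j+O(p^2\bar\rho^2)$. Hence
$$\gamma_l^\top h=\frac{\gamma_l^\top E\gamma_j}{b_j-b_l}+O(p\bar\rho^2)\quad(l\ne j),\qquad \hat b-b_j=\frac{\gamma_j^\top E\gamma_j}{b_j}+O(p\bar\rho^2).$$
Also, $2\gamma_j^\top h=\hat b-b_j-\|h\|_2^2$ and $|(Eh)_d|\le Cp\bar\rho\rho_d(E)$. Substitute these into (S2) and divide by $\hat b=b_j\{1+O(\bar\rho)\}$. ∎

**Lemma S3.** *On $\mathcal E$, $\hat r=r$. Moreover, $\tilde\gamma_{dj}-\gamma_{dj}\simeq\xi_{dj}$, and $U=R-\Theta$ satisfies $U_{df}\simeq\langle x_d,x_f\rangle$.*

*Proof.* The entries of $\Theta$ are bounded, and each row has at most $\omega p$ nonzero entries. So $\max_d\rho_d(\Theta+\Xi)\le C(\omega^{1/2}+\epsilon)$ on $\mathcal E$, and Weyl's inequality gives $\hat r=r$. If $r=0$, nothing remains to prove.

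Put $H_t=G_t-\Gamma$ and $\delta=(\omega^{1/2}+\epsilon)^{1/2}$. Lemma S2 and (S1) give $\|H_0\|_{\max}\le\delta$. Suppose that $\|H_t\|_{\max}\le\delta$ on $\mathcal E$, and set
$$X=\Xi-(G_tG_t^\top-\Gamma\Gamma^\top).$$
Then $S-G_tG_t^\top=X+\Theta$, $[X]\le C(1+[H_t])$ and $\|X\|_{\max}\le C\delta$. Write $\operatorname{trim}(X+\Theta)=X+D$, so that
$$G_{t+1}=G(\Gamma\Gamma^\top+\Xi+D).$$

Among the $\lfloor\alpha p\rfloor+1$ largest absolute entries in row $d$ of $X+\Theta$, at least $\alpha p/2$ lie outside $\mathcal N_0(d)$. Therefore $\nu_d^2\le2\rho_d(X)^2/\alpha$. Considering deleted and retained entries separately gives
$$|D_{df}|\le|X_{df}|+(\nu_d+\nu_f)1\{f\in\mathcal N_0(d)\}.$$
It follows that
$$\rho_d(D)^2\le3\rho_d(X)^2+\frac6{\alpha p}\sum_{f\in\mathcal N_0(d)}\{\rho_d(X)^2+\rho_f(X)^2\}.\tag{S3}$$
The sets $\mathcal N_0(d)$ are nonrandom and have at most $\alpha p$ elements. Hence $[\rho(D)]\le C[X]$ and $\max_d\rho_d(D)\le C\delta$.

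Each row of $D$ has at most $2\alpha p$ nonzero entries. Cauchy–Schwarz and (S1) thus give $[\mathcal P(D)]\le C\alpha^{1/2}[X]$. By Lemma S2,
$$[H_{t+1}-\mathcal P(\Xi)]\le C(\alpha^{1/2}+\delta)(1+[H_t]),\qquad[\mathcal P(\Xi)]\le C.\tag{S4}$$
For $[\cdot]_\infty$, this yields $\|H_{t+1}\|_{\max}\le C\epsilon+o(\delta)\le\delta$, which closes the induction. For both seminorms, it yields $[H_{t+1}]\le C+[H_t]/2$. Since $[H_0]\le n^{1/2}$, the penultimate iterate has $[H_t]\le C$. So the final error $H=\tilde\Gamma-\Gamma$ satisfies $H\simeq\mathcal P(\Xi)$.

Let $\bar\phi_j=\gamma_j^\top y/b_j$. Then
$$\operatorname{var}(\bar\phi_j-\phi_j)=\gamma_j^\top\Theta\gamma_j/b_j^2\le C\omega,\tag{S5}$$
and so
$$\mathcal P(\Xi)_{dj}=\langle y_d,\bar\phi_j\rangle+\sum_l(\theta_{lj}-1)\gamma_{dl}\langle\bar\phi_l,\bar\phi_j\rangle\simeq\xi_{dj}.$$
Finally, $U=\Xi-H\Gamma^\top-\Gamma H^\top-HH^\top$, and $HH^\top\simeq0$. Substitute $H_{dj}\simeq\xi_{dj}$. Because $\theta_{lj}+\theta_{jl}=1$, all terms involving $\phi$ cancel, leaving $\langle x_d,x_f\rangle$. ∎

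## S3 Proof of Lemma 1

Let $\Psi=\operatorname{off}(BB^\top)$. Lemma S3 also applies to the pilot sample, for which $\log p/n_0\le\epsilon$. So, with probability tending to one,
$$\|R^0-\Psi\|_{\max}\le C\epsilon^{1/2}\le\eta^5 .$$
Also $\omega\le\eta^5$. The rest of the argument is deterministic.

We repeatedly use the following property. If $|a-b|\le t$, then $\operatorname{soft}_t(a)$ lies between $0$ and $b$ and is within $2t$ of $b$.

For $l\ne j$, the support of $\beta_l$ lies in $\mathcal N_j(d)$ for any $d$ in that support. The definition of $\omega$ therefore gives
$$\|w_j\|_\infty\le\omega,\qquad\sum_f|w_{fj}\beta_{fl}|\le L\omega,\qquad\max_d\sum_f|w_{fj}|\,|\Psi_{df}-\beta_{dj}\beta_{fj}|\le C\omega.\tag{S6}$$
Put $\mathcal S_j=\{f:|\beta_{fj}|\ge1/(2L)\}$. Since $w_j^\top\beta_j=1$ and $\|w_j\|_1\le L$,
$$\sum_{f\in\mathcal S_j}w_{fj}\beta_{fj}\ge1/2.\tag{S7}$$

**Step 1. Every certified vector is within $C\eta^3$ of some $\pm\beta_j$.**

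Let $u$ be certified. Put $\delta=\eta^3$, $m=\|u\|_2^2$ and $v=u/m$. Then $\|v\|_1\le2L$, $v^\top u=1$, $\|u\|_\infty\ge1/(2L)$, and
$$\max_d\sum_f|v_f|\,|\Psi_{df}-u_du_f|\le C\delta.\tag{S8}$$
The term $f=d$, at the largest coordinate of $u$, shows that $\|v\|_\infty\le C\delta$.

Let $h=B^\top v$, so that $\|h\|_1\le2L^2$. By (S8),
$$Bh=\Psi v+O(\delta)=u+O(\delta).$$
Hence $|h_j|\ge c$ for some local $j$. In particular, no vector is certified if $k=r$. Multiplying by $w_j^\top$ and using (S6) gives $w_j^\top u=h_j+O(\delta)$. Since $w_j^\top u=h_jm/m_j$, we obtain $m/m_j=1+O(\delta)$.

Set $g_f=v_f|\beta_{fj}|$. Then $|g_f|\le C\min(|v_f|,|w_{fj}|)$, and Cauchy–Schwarz gives
$$g^\top u=m\sum_fv_f^2|\beta_{fj}|\ge mh_j^2/\|\beta_j\|_1\ge c.$$
By (S8) and (S6),
$$\Psi g=(g^\top u)u+O(\delta)=(g^\top\beta_j)\beta_j+O(\delta).$$
Thus $u=t\beta_j+O(\delta)$ with $|t|\le C$. Multiplying by $v^\top$ gives $th_j=1+O(\delta)$, and multiplying by $w_j^\top$ gives $t=h_j+O(\delta)$. Therefore $t^2=1+O(\delta)$, as required.

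Consequently, every appended column lies entrywise between $0$ and some $\pm\beta_j$, and is within $2\eta^2$ of it. For $l\ne j$,
$$\|\beta_j\pm\beta_l\|_\infty\ge|w_j^\top(\beta_j\pm\beta_l)|/L\ge1/(2L).$$
So a certified vector passes the distance test exactly when its factor has not yet been found.

**Step 2. If a factor remains, some candidate is accepted.**

Let $B'$ contain the columns not yet found, and put $\Psi'=\operatorname{off}(B'B'^\top)$. By Step 1 and B.2,
$$\|\operatorname{off}(R^0-AA^\top)-\Psi'\|_{\max}\le\eta^5+4L\eta^2\le\eta.$$
Hence $|K|\le|\Psi'|$ entrywise, and $\|K-\Psi'\|_{\max}\le2\eta$.

Choose the remaining factor $j$ with the largest $m_j$. By (S7), there are $a\in\mathcal S_j$ and $a'\in\mathcal S_j\setminus\mathcal N_j(a)$. Positive rescaling of $v$ does not change a candidate, so take $v_f=K_{fa}|K_{fa'}|/m_j$. Then
$$|v_f|\le m_j^{-1}\sum_{l,l'}|\beta_{al}\beta_{a'l'}|\,|\beta_{fl}\beta_{fl'}|,$$
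where $l,l'$ range over the remaining factors.

The terms with $l=l'\ne j$ vanish by the choice of $a'$. By (S6) and $m_l\le m_j$, the terms with $l\ne l'$ contribute at most $L^3\omega$ after summation over $f$. Thus $|v_f|\le L^3|w_{fj}|+\varrho_f$ with $\|\varrho\|_1\le L^3\omega$. By (S6),
$$\|v\|_1\le C,\qquad\|v\|_\infty\le C\omega,\qquad|\beta_l^\top v|\le C\omega\quad\text{for every local }l\ne j.$$

For $f\notin\mathcal N_j(a)\cup\mathcal N_j(a')$, we have $K_{fa}=\beta_{fj}\beta_{aj}+O(\eta)$, and likewise for $a'$. Hence
$$t:=\beta_j^\top v=\beta_{aj}|\beta_{a'j}|\sum_f|w_{fj}|\beta_{fj}^2+O(\eta).$$
The sum is at least $1/L$ by Cauchy–Schwarz, so $|t|\ge c$. The preceding bounds give
$$R^0v=t\beta_j+O(\eta^5),\qquad v^\top R^0v=t^2+O(\eta^5).$$

The candidate $u$ therefore lies entrywise between $0$ and $\operatorname{sgn}(t)\beta_j$, and is within $2\eta^4$ of it. So $\|u\|_2^2\ge m_j-4\eta^4\|\beta_j\|_1\ge m_j/2$, and $|u_f|/\|u\|_2^2\le2|w_{fj}|$. The first two certification conditions follow. The third follows from (S6), because $C(\omega+\eta^4)\le\eta^3$.

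The search thus finds each local factor once and then stops. ∎

## S4 Theoretical properties of the estimates

### S4.1 Proof of Theorem 1

Condition on a pilot sample for which the conclusion of Lemma 1 holds. All bounds below are uniform over such samples.

We have $\mathcal S_j\subseteq I_j$, so (S7) gives $|I_j|\ge m_j/(2L^2)$. For $f\in I_j$, we have $|\beta_{fj}|\ge1/(4L)$, and hence $|w_{fj}|\ge1/(8L^3|I_j|)$. Therefore
$$|I_j\cap\mathcal N_j(d)|\le8L^3\omega|I_j|\qquad\text{for every }d.\tag{S9}$$
Also, (S6) and (S7) give $m_j\ge1/(2L\omega)$. Since $\sum_jm_j\le L^2p$, we have $k=o(p)$.

Put $v_{fj}=x_f/\beta_{fj}$, and let $\bar z_j$ be its average over $f\in I_j$. The forms $v_{fj}-z_j$ have bounded variances. Two of them are uncorrelated unless $f'\in\mathcal N_j(f)$. By (S9),
$$\operatorname{var}(\bar z_j-z_j)\le C\omega.\tag{S10}$$

**Step 1. Expansion of (1).** Call a triple *clean* if $f_1\notin\mathcal N_j(d)$ and $f_a\notin\mathcal N_j(f_b)$ for $a\ne b$. By (S9), at most a fraction $C\omega\le\alpha$ of the triples are not clean. For every triple, define
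$$u_{ab}=\frac{U_{f_af_b}}{\beta_{f_aj}\beta_{f_bj}},\qquad T^\circ=\Big(\beta_{dj}+\frac{U_{df_1}}{\beta_{f_1j}}\Big)\Big\{\frac{1+u_{23}}{(1+u_{12})(1+u_{13})}\Big\}^{1/2}.$$
This is well defined on $\mathcal E$, where $\|U\|_{\max}=O(\epsilon)$. For a clean triple, $T^\circ$ equals the corresponding term of (1).

Taylor expansion and Lemma S3 give $[T^\circ-\beta_{dj}]\le C$ and
$$T^\circ-\beta_{dj}\simeq\langle x_d,v_{f_1j}\rangle+\tfrac12\beta_{dj}\{\langle v_{f_2j},v_{f_3j}\rangle-\langle v_{f_1j},v_{f_2j}\rangle-\langle v_{f_1j},v_{f_3j}\rangle\}.$$
Lemma S1 with $\mu=\beta_{dj}$ shows that $[\bar\beta_{dj}-\operatorname{mean}(T^\circ)]\le C\alpha^{1/2}$. Averaging over $I_j^3$ and using (S10), we obtain
$$\bar\beta_{dj}-\beta_{dj}\simeq\langle x_d,\bar z_j\rangle-\tfrac12\beta_{dj}\langle\bar z_j,\bar z_j\rangle\simeq\langle x_d-\tfrac12\beta_{dj}z_j,\ z_j\rangle.\tag{S11}$$

**Step 2. Expansion of (2).** Suppose that $f_2\notin\mathcal N_j(f_1)$ and $f_1\notin\mathcal N_l(f_2)$, where $l\ne j$. The two variables are then distinct and share no local factor, so $R_{f_1f_2}=U_{f_1f_2}$. By (S9), this covers all but a fraction $C\omega$ of $I_l\times I_j$. Moreover, $A_{fj}/\beta_{fj}=1+O(\eta^2)$ on $I_j$. Lemma S1 with $\mu=0$, Lemma S3 and (S10) give
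$$F_{lj}\simeq\operatorname{mean}\Big\{\frac{U_{f_1f_2}}{A_{f_1l}A_{f_2j}}\Big\}\simeq\langle\bar z_l,\bar z_j\rangle\simeq\langle z_l,z_j\rangle.\tag{S12}$$

**Step 3. Expansion of (3).** The rows of $A$ are fixed and have $\ell_1$ norm at most $L$. So (S11) and (S12) imply
$$\tilde\beta_{dj}-\beta_{dj}\simeq\xi_{dj}+\Big\langle\sum_{l\ne j}(\beta_{dl}-A_{dl})z_l,\ z_j\Big\rangle.$$
By Lemma 1,
$$\operatorname{var}\Big\{\sum_{l\ne j}(\beta_{dl}-A_{dl})z_l\Big\}\le2L\eta^2.\tag{S13}$$
Thus $\tilde\beta_{dj}-\beta_{dj}\simeq\xi_{dj}$. Let $\mathcal E_n$ be the intersection of the pilot event with $\mathcal E$. Parts 1 and 2 now follow from this expansion, Lemma S3 and $[\xi]\le C$.

**Step 4. Normality.** Each summand of $\xi_{dj}$ is $e_d$ times the $j$th factor, plus a function of the factors alone. The products have variances $\sigma_d^2$. They are uncorrelated with one another and with every square-integrable function of the factors. Hence $V_J\succeq I/L$. The summands have bounded fourth moments by B.1. Lyapunov's theorem, part 2 and $n_0/n\to0$ prove part 3. ∎

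### S4.2 Proof of Theorem 2

**Step 1. Selection.** Lemmas 1 and S3 give $\max_{d,j}|\tilde s_{dj}^2-s_{dj}^2|\le C(\epsilon+\eta^2)$ on $\mathcal E_n$.

Put $\chi_{dj}=\langle e_d,z_j\rangle$ for local columns and $\chi_{dj}=\langle x_d,\phi_j\rangle$ for global columns. There are boundedly many averages $\langle\phi_l,\phi_j\rangle$, and each is $O_P(n^{-1/2})=o_P(\epsilon)$. By Theorem 1, uniformly in $(d,j)$,
$$\tilde\lambda_{dj}=\{1+O_P(\epsilon)\}\lambda_{dj}+\chi_{dj}+o_P(\epsilon).$$

A summand $W$ of $\chi_{dj}$ has variance $s_{dj}^2\ge1/L$ and bounded subexponential norm. So $\log Ee^{tW}\le s_{dj}^2t^2/2+C|t|^3$ for $|t|\le c$. For $0<a=O(\epsilon)$, Chernoff's bound gives
$$\operatorname{pr}(|\chi_{dj}|>s_{dj}a)\le2\exp[-\{1-o(1)\}na^2/2].$$

Write $\tau(|\mathcal M^*|)=\tau_0+\tau_1$, where $\tau_0=\{2\log(pk)/n\}^{1/2}\asymp\epsilon$ and $\tau_1\le\tau_0$. Union bounds show that, with probability tending to one,
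$$\max_{d,j}\frac{|\chi_{dj}|}{s_{dj}}\le(1+\kappa/8)\tau_0,\qquad\max_{(d,j)\in\mathcal M^*}\frac{|\chi_{dj}|}{s_{dj}}\le\tau_1+\kappa\tau_0/8.$$
Thus $|\tilde\lambda_{dj}|/s_{dj}\le\{1+\kappa/8+o_P(1)\}\tau_0$ off $\mathcal M^*$. On $\mathcal M^*$, condition (4) makes this ratio at least $\{1+7\kappa/8-o_P(1)\}\tau_0$. The selection threshold lies between these bounds, which proves part 1.

**Step 2. Residual variances.** By (4), nonzero loadings have magnitude at least $c\epsilon$. By B.2, row $d$ contains at most $C/\epsilon$ of them. Put $\Delta_j=(\tilde\beta_{dj}-\beta_{dj})1\{\beta_{dj}\ne0\}$, so that $|\Delta_j|\le C|\beta_{dj}|$ on $\mathcal E_n$. When selection is also correct,
$$\hat\sigma_d^2-\sigma_d^2=U_{dd}-2\sum_j\beta_{dj}\Delta_j-\sum_j\sum_{l\ne j}\beta_{dl}\beta_{dj}F_{lj}+Q.$$
Since $F$ is symmetric,
$$|Q|\le\sum_j\Delta_j^2+C\sum_j\sum_{l\ne j}|\beta_{dl}|\,|\Delta_jF_{lj}|.$$
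We have $[\Delta]_2+[F]_2\le C$. So the last bound has expectation at most $C/(n\epsilon)=o(n^{-1/2})$ on $\mathcal E_n$.

By Lemma S3, Theorem 1 and (S12), the other terms equal
$$\langle x_d,x_d\rangle-2\sum_j\beta_{dj}\langle e_d,z_j\rangle-\sum_{l,j}\beta_{dl}\beta_{dj}\langle z_l,z_j\rangle+o_P(n^{-1/2}).$$
This is $\langle e_d,e_d\rangle+o_P(n^{-1/2})$. The central limit theorem completes the proof. ∎

## S5 Lower bounds

### S5.1 Proof of Theorem 3

We use the van Trees inequality (Gill & Levit, 1995) in the following form. If a smooth family has information at most $\bar I$ per observation for $|t|\le\delta$, then every estimator of $t$ has maximum squared risk at least $(n\bar I+\pi^2/\delta^2)^{-1}$ on that interval. Revealing extra data can only lower the minimax risk.

For part 1, put $v=\sigma_d^2+\beta_{dj}^2/2$, $a=\beta_{dj}/(2v)$ and $b=\sigma_d^2/v$. Take
$$\beta_j(t)=(1+at)\beta_j+bt\mathbf 1_d,$$
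where $\mathbf 1_d$ is the $d$th coordinate vector. Then $\beta_{dj}(t)=\beta_{dj}+t$.

Reveal $(1+at)z_j$ and all other factors. The parameter now enters only through the variance of the rescaled factor and the coefficient $\beta_{dj}+bt/(1+at)$ of $y_d$ on it. The information is
$$\frac{2a^2+b^2/\sigma_d^2}{(1+at)^2}=\frac1{v(1+at)^2},$$
which gives the bound.

Along this path, a set $\mathcal N_l(f)$ can gain only $d$ and, for $l\ne j$, the support of $\beta_j$. Also $|w_{fj}(t)|\le2|w_{fj}|+C\omega1\{f=d\}$. So the overlap remains $O(\omega)$. The other assumptions hold with $L+1$ for large $n$.

For part 2, B.2 gives a column $\lambda$ with $\|\lambda\|_2^2\le L^2/c_0$. If its $d$th entry is zero, take the path $\lambda_t=\lambda+t\mathbf 1_d$ and reveal all other factors. This leaves a normal model with covariance $\Omega_t=\lambda_t\lambda_t^\top+\Sigma$. With $g=\lambda_t^\top\Sigma^{-1}\lambda_t$, its information is
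$$(\Omega_t^{-1})_{dd}\,\lambda_t^\top\Omega_t^{-1}\lambda_t+(\Omega_t^{-1}\lambda_t)_d^2\le\frac{g}{\sigma_d^2(1+g)}+\frac{t^2}{\sigma_d^4}.$$
Since $g\le L^3/c_0+O(t^2)$, the claim follows. ∎

### S5.2 Proof of Theorem 4

**Part 1, construction.** Replacing $N$ by $\min(N,p)$ changes $\tau$ by a factor $1+o(1)$, which the argument below tolerates. So assume $N\le p$, and take $\Sigma=I$.

Let $m=\lfloor\min\{N/(2k),p/\log p\}\rfloor\to\infty$. Give each factor its own block of $m$ variables with loading one. The last $\lceil p/2\rceil$ rows contain $M=k\lceil p/2\rceil$ cells. Independently set each cell to $t=(1-\kappa)\tau(N)$ with probability $\vartheta=N'/M$, where $N'=N^{1-\kappa/2}$. All other loadings are zero.

Put $s=\lceil4/\kappa\rceil$. With probability tending to one, the occupied cells number at most $N/2$ in total, at most $s$ in each row, and at most $m$ in each column. Indeed, the three failure probabilities are at most
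$$2N'/N,\qquad p(2p^{-\kappa/2})^s,\qquad k\{eN'/(km)\}^m,$$
and $km\ge cN/\log N$. On this event, B.1–B.5 hold with $L=3$ and
$$\omega\le\max\{(1+2sm)/p,\ 1/m+t\}.$$

For the global version, use blocks of sizes $\lfloor(k+1-j)p/\{k(k+1)\}\rfloor$, and place random cells only in the first column, so that $M=\lceil p/2\rceil$. The columns have disjoint supports, and B.3 holds with $L=2k(k+1)$. In both versions, $\log M\sim\log(pk)$, and the blocks fix the column labels.

**Part 1, failure of recovery.** Reveal the factors. Let $Z_j$ and $E_d$ be the vectors of the $n$ values of factor $j$ and error $d$. With probability tending to one, $\|Z_j\|_2^2/n=1+o(1)$ uniformly, and all cosines between distinct $Z_j$ are $o(1)$.

Given the factors and loadings, the variables $X_{dj}=Z_j^\top E_d/\|Z_j\|_2$ are standard normal, with correlations that are uniformly $o(1)$. Slepian's comparison with equicorrelated normal variables gives
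$$\max_{\rm empty}X_{dj}\ge\{1-o_P(1)\}(2\log M)^{1/2},\qquad\min_{\rm occupied}X_{dj}\le-\{1-o_P(1)\}(2\log N')^{1/2}.$$

Put $\mu_j=t\|Z_j\|_2$ and $a_j=\mu_j/2+\mu_j^{-1}\log\{(1-\vartheta)/\vartheta\}$. The true support can maximize the posterior only if changing one cell never increases it. This requires $X_{dj}\le a_j$ in every empty cell and $X_{dj}\ge a_j-\mu_j$ in every occupied cell.

The $a_j$ are positive and agree up to factors $1+o(1)$, and $\mu_j\sim n^{1/2}t$ uniformly. The two requirements would therefore imply
$$n^{1/2}t\ge\{1-o_P(1)\}\{(2\log M)^{1/2}+(2\log N')^{1/2}\}\ge\{(1-\kappa/2)^{1/2}-o_P(1)\}\,n^{1/2}\tau(N).$$
This contradicts the choice of $t$. The posterior mode maximizes the Bayes probability of exact recovery, so that probability tends to zero for every estimator. Conditioning the prior on the event in the construction does not change this conclusion.

**Part 2.** Give each factor a block of $m=\lfloor(p-1)/k\rfloor$ variables with loading one. Put $t=\{\log k/(8n)\}^{1/2}$ and $s=\lfloor1/t\rfloor$. Under the null model, $\Sigma=I$ and row $p$ is zero.

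For the alternatives, form $s$ disjoint groups of $\lfloor k/s\rfloor$ factors and choose one factor uniformly from each group. Give variable $p$ the loading $t$ on the chosen factors, and set $\sigma_p^2=1-st^2$. All these models satisfy B.1–B.5, with $\omega=O(1/m+s/k)$.

Reveal the factors. For two alternative rows $\beta,\beta'$, a Gaussian integral shows that the null expectation of the product of their likelihood ratios is $(1-\beta^\top\beta')^{-n}$. For independent choices, $\beta^\top\beta'=t^2X\le t$, where $X$ is binomial with parameters $s$ and $1/\lfloor k/s\rfloor$. The mixture likelihood ratio thus has second moment at most
$$Ee^{2nt^2X}=Ek^{X/4}\le\exp(2s^2k^{-3/4})\to1,$$
because $s^2\le8n\le8k^{1/2}$.

The total variation distance between the null and the mixture therefore tends to zero. Their values of $\sigma_p^2$ differ by $st^2\sim t$, which exceeds $(\log k/n)^{1/2}/3$ for large $n$. The two-point testing bound gives the result. ∎
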